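# Does the Stability of Distributional Reinforcement Learning Survive Bootstrapping?

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability has been proposed as one reason why categorical distributional reinforcement learning (RL) optimizes better than classical RL. The existing guarantee covers a single phase of Neural Fitted Z-Iteration (Neural FZI), during which the targets are frozen. We determine the stability of the whole algorithm for a linear softmax critic trained on $n$ on-policy transitions. Suppose that $T$ steps are taken with batch size $b$ and step size $\lambda=O(T^{-1/2})$, and let $\tau=\lambda T$. In the worst case, bootstrapping multiplies the supervised rate $\tau/n$ by

$$\exp\big(\Theta(\min\{\tau,\;B^2+\delta^2\tau,\;\log(bT)\})\big),$$

until the change in the critic reaches constant size. Here the return distribution is represented up to logarithmic error $\delta$ by a parameter of norm $B$. For exactly representable problems of horizon $H$, the worst-case factor is $\exp(\Theta(H^2B^2))$. For a linear least squares critic the factor is always $O(1+\tau)$, so bootstrapping can reverse the comparison between the two losses. The reversal occurs even when the value function is constant and the initial critic predicts it exactly.

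## 1 Introduction

Distributional RL learns the law of the return, whereas classical RL learns only its mean. In the categorical approach [1], the critic outputs a softmax distribution over fixed atoms and is trained by cross-entropy against a bootstrapped target.

Sun, Jiang and Kong [2] examined what this loss contributes to optimization. With linear logits it is convex, Lipschitz and smooth. Using the analysis of Hardt, Recht and Singer [3], they showed that stochastic gradient descent (SGD) is uniformly stable within each phase of Neural FZI, and they contrasted this with the least squares loss, which is not Lipschitz. However, the output of one phase determines the targets of the next. After the first target update, two data sets that differ in one transition may differ in every label. The guarantee for one phase therefore does not extend to the critic that the algorithm finally returns.

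In this paper we follow the perturbation through all phases. General smoothness arguments bound its amplification by $e^{O(\tau)}$. We show that the true amplification is governed by how well the critic can represent the return distribution. Our contributions are as follows.

- We prove that the whole algorithm keeps the supervised rate $O(\tau/n)$ when the return distribution is representable, and we quantify the cost of misspecification. The bound does not depend on the feature dimension or the number of states, and it needs no Bellman completeness.
- We prove a matching lower bound on the exponent for every number of atoms, every discount factor in $(0,1)$ and every batch size. A second construction shows that the quadratic dependence on the horizon is optimal.
- We show that the linear least squares critic has no such instability on on-policy data.

## 2 Related Work

**Interpretation of distributional RL.** Lyle et al. [4] identified settings in which distributional and classical updates give the same values. Imani and White [5] studied the gradients of the histogram loss in regression. The closest work is [2], whose stability theorem treats fixed targets.

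**Convergence with bootstrapping.** Tsitsiklis and Van Roy [6] proved that linear temporal-difference (TD) learning converges on-policy, and gave a nonlinear approximator for which it diverges. Categorical TD in the Cramér geometry has sharp tabular rates [7] and rates with linear features [8]. Kastner et al. [9] analyzed convergence and asymptotic variance under the KL loss in the tabular setting. These works compare one run with a fixed point. Stability compares two runs, neither of which need be near a fixed point.

**Stable optimization.** Uniform stability was introduced in [10], and it has been applied to regularized Bayesian RL in [11]. Our upper bound borrows two ideas from elsewhere. One is to control negative curvature by the training error, as done for shallow networks in [12]. The other is to measure perturbations in a position-dependent metric, as in contraction analysis [13]. The new ingredient is an inequality for the Jacobian of the bootstrapped categorical update, which is not a gradient field.

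## 3 Preliminary Knowledge

**Data.** We consider policy evaluation with discount $\gamma\in(0,1]$; a state may stand for a state-action pair. A data set $D$ is a list of $n$ transitions $(s,r,s')$ with $r\in[0,1]$, where $s'$ may be the terminal state $\bot$. Let $\mu$ be the empirical law of $s$. We call $D$ *on-policy* if each nonterminal state occurs at least as often in the position $s$ as in the position $s'$. Every collection of complete episodes is on-policy.

**Categorical critic.** The atoms are $z_i=(i-1)/(k-1)$ for $i=1,\dots,k$. Features $x(s)\in\mathbb R^d$ satisfy $\|x(s)\|\le1$. For $\theta\in\mathbb R^{k\times d}$, set

$$f_\theta(s)=\sigma(\theta x(s)),\qquad Q_\theta(s)=\langle z,f_\theta(s)\rangle,\qquad \mathcal L_\theta(s,p)=-\langle p,\log f_\theta(s)\rangle ,$$

where $\sigma$ is the softmax. Unmarked norms are Euclidean or Frobenius.

**Bellman operator.** Let $K_r$ be the stochastic matrix whose $i$th column splits a unit mass at $\min\{1,r+\gamma z_i\}$ between the two neighboring atoms, preserving its mean. For a family $f=(f(s))_s$ of distributions, with $f(\bot)=e_1$, define

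$$(\mathcal Tf)(s)=\mathbb E_D[K_rf(s')\mid s].$$

We say that $D$ has *horizon* $H$ if every path through its transitions reaches $\bot$ within $H$ steps, or if $(k-1)\gamma^H\le1/4$. In particular, $H=\lceil\log(4k)/(1-\gamma)\rceil$ is always valid when $\gamma<1$. The fixed point $\eta=\mathcal T\eta$ is the categorical *return distribution* of $D$.

## 4 Stability Analysis

Section 4.1 defines stability across phases. Section 4.2 gives the upper bound, Section 4.3 the lower bounds, and Section 4.4 the comparison with classical RL.

### 4.1 Uniform Stability across the Phases of Neural FZI

For the $i$th transition, the gradient of the loss with target parameter $\bar\theta$ is

$$F_i(\theta,\bar\theta)=\big(f_\theta(s_i)-K_{r_i}f_{\bar\theta}(s_i')\big)\,x(s_i)^\top .$$

We run $N$ phases of $m$ steps each, starting from $\theta_0=0$, with step size $\lambda\le1$:

$$\theta_{t+1}=\theta_t-\frac\lambda b\sum_{i\in I_t}F_i(\theta_t,\bar\theta_t),\qquad \bar\theta_t=\theta_{m\lfloor t/m\rfloor}. \tag{1}$$

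Each batch $I_t$ consists of $b$ independent uniform indices, and $b=\infty$ denotes the full gradient. Write $T=Nm$ and $\tau=\lambda T$.

**Definition 1 (Uniform Stability).** Let $\theta_t$ and $\theta_t'$ be the runs on $D$ and $D'$ with the same indices. Set

$$\epsilon_{\rm stab}(D,D')=\max_{t\le T}\ \sup_{s,p}\ \big|\mathbb E[\mathcal L_{\theta_t}(s,p)-\mathcal L_{\theta'_t}(s,p)]\big|,$$

where $p$ ranges over distributions on the atoms. Define $\epsilon_{\rm val}$ in the same way with $Q_\theta(s)$ in place of the loss.

Both quantities are at most $\sqrt2\max_t\mathbb E\|\theta_t-\theta_t'\|$. We state upper bounds for this larger quantity and lower bounds for $\epsilon_{\rm stab}$ and $\epsilon_{\rm val}$.

**Definition 2 (Approximate Realizability).** A data set is *$(B,\delta)$-realizable* if there are a parameter $\theta^*$ with $\|\theta^*\|\le B$ and a family $\nu$ of strictly positive distributions such that

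$$\mathcal T\nu\le e^{\delta^2}\nu\ \text{ entrywise},\qquad \mathbb E_\mu\|\log\nu(s)-\log f_{\theta^*}(s)\|_\infty^2\le\delta^2 .$$

The main choice is $\nu=\eta$, for which the first condition is automatic. If $\eta$ has empty bins, one can use the smoothed fixed point of $\nu\mapsto e^{-\delta^2}\mathcal T\nu+(1-e^{-\delta^2})\mathbf 1/k$. The case $\delta=0$ means $\eta=f_{\theta^*}$.

### 4.2 Stability under a Representable Return Distribution

Define the mean update and the squared Hellinger Bellman residual by

$$F(\theta)=\frac1n\sum_iF_i(\theta,\theta),\qquad R(\theta)=\mathbb E_\mu\big\|\sqrt{f_\theta}-\sqrt{\mathcal Tf_\theta}\big\|^2 .$$

With frozen targets, the Jacobian of the gradient is positive semidefinite, and nearby runs do not separate. Bootstrapping destroys this property, but only in proportion to $R$.

**Proposition 1 (The Residual Controls Expansion).** *Let $D$ be on-policy with horizon $H$. For all $\theta$ and $V$,*

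$$\langle\nabla F(\theta)V,V\rangle\ge-62H^2R(\theta)\,\|V\|^2. \tag{2}$$

*If $D$ is also $(B,\delta)$-realizable, then*

$$\langle F(\theta),\theta-\theta^*\rangle\ge\tfrac12R(\theta)-3\delta^2. \tag{3}$$

The proof is in Appendix A. To see how the inequalities combine, consider the flow $\dot\theta=-F(\theta)$ and a perturbation $\dot V=-\nabla F(\theta)V$. The residual cancels:

$$\frac{d}{dt}\Big(\log\|V\|+62H^2\|\theta-\theta^*\|^2\Big)\le372H^2\delta^2 .$$

Thus, when $\delta=0$, a perturbation can grow only while the parameter approaches $\theta^*$, and the total growth is bounded. The next theorem extends this to sampling and target networks.

**Theorem 1 (Uniform Stability of Neural FZI).** *There are absolute constants $c,C>0$ with the following property. Let $D$ be on-policy and $(B,\delta)$-realizable with horizon $H$. Let $D'$ be any data set that differs from $D$ in $j$ transitions. If $\lambda^2mT\le c/H^2$ and $j\tau\le cn$, then*

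$$\max_{t\le T}\mathbb E\|\theta_t-\theta_t'\|\le C\,\frac{j\tau}{n}\,\min\Big\{e^{C\tau},\ e^{CH^2(1+B^2+\delta^2\tau)},\ bT\Big\}.$$

The proof is in Appendix B. The first and third terms follow from standard arguments [3]. The second is the content of the theorem.

**Remark: Sampled Data.** Fix an environment with finitely many states and reward values, bounded episode length, and categorical return distribution $f_{\theta^*}$. If $D$ consists of independent episodes, then $\eta$ is a polynomial in the empirical transition probabilities, so $\delta^2=O(1/n)$ in probability. Since the exponent contains $\delta^2$ rather than $\delta$, the rate $O(\tau/n)$ holds throughout the range $\tau\le cn$.

### 4.3 Instability under Misspecification or a Large Norm

**Theorem 2 (Matching Lower Bound).** *Fix $k\ge2$ and $\gamma\in(0,1)$. There are $c,C>0$, depending only on $k$ and $\gamma$, with the following property. Suppose that $n\ge\tau$ and*

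$$E':=\min\{\tau,\ B^2+\delta^2\tau,\ \log(b/\lambda),\ N\}\ge C .$$

*Then there are five states with features in $\mathbb R^3$, and two on-policy $(B,\delta)$-realizable data sets of horizon $2$ that differ in $4k$ transitions, such that*

$$\epsilon_{\rm stab}(D,D')\ge c\min\Big\{1,\ \frac\tau n\,e^{cE'}\Big\}.$$

*The same statement holds for $\epsilon_{\rm val}$. The two data sets have the same return distribution. If $k\ge4$, every state has true value $1/2$, which equals the initial prediction.*

The proof is in Appendix C.

**Interpretation of Theorems 1 and 2.** Put $E=\min\{\tau,\,B^2+\delta^2\tau,\,\log(bT)\}$. If $\lambda^2mT\le1$, then $N\ge\tau$ and $b/\lambda\ge\sqrt{bT}$, so $E'\ge E/2$. Fix $k$, $\gamma<1$ and $H\ge2$, and take $j=4k$. Under the conditions of Theorem 1 and for $E\ge C$, the worst case satisfies

$$c\min\Big\{1,\frac\tau ne^{cE}\Big\}\ \le\ \sup_{D,D'}\epsilon_{\rm stab}(D,D')\ \le\ C\,\frac\tau n\,e^{CE}.$$

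The linearized softmax weights each state by the covariance of its predicted distribution. A state whose prediction is wrongly concentrated has almost no weight, so its loss stops correcting perturbations while its target still transmits them. On-policy data can then produce the feedback familiar from off-policy divergence [14]. For $k\ge4$, the value function in our example is trivial, and the wrong concentration is caused entirely by the shape of the return distribution.

Theorem 2 uses horizon $2$. Long horizons make the amplification larger, at the rate given by Theorem 1.

**Theorem 3 (Optimal Dependence on the Horizon).** *Let $k=2$, $\gamma=1$, $m=1$ and $b=\infty$. There are absolute constants $c,C>0$ with the following property. For all $H\ge C$ and $B\ge1$, there are features in $\mathbb R^3$, values of $\lambda,T,n$ satisfying the conditions of Theorem 1, and two on-policy $(B,0)$-realizable data sets of horizon $H$ that differ in one episode, such that*

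$$\min\{\epsilon_{\rm stab},\epsilon_{\rm val}\}\ge\frac{H\tau}{n}\,e^{cH^2B^2}.$$

The proof is in Appendix D.

### 4.4 Comparison with Classical RL

The linear least squares critic predicts $\langle w,x(s)\rangle$, with $x(\bot)=0$. It runs (1) with

$$F_i(w,\bar w)=\big(\langle w,x(s_i)\rangle-r_i-\gamma\langle\bar w,x(s_i')\rangle\big)x(s_i).$$

**Proposition 2 (Stability of Classical RL).** *Let $D$ be on-policy, and let $D'$ differ from it in $j$ transitions. If $\lambda^2mT\le1$ and $j\tau\le n$, then, for an absolute constant $C$,*

$$\max_{t\le T}\mathbb E\|w_t-w_t'\|\le C(1+\tau)\frac{j\tau}{n}.$$

This follows from the on-policy inequality of [6]; see Appendix E. No realizability is needed.

For example, take full gradients, $m=1$, $\lambda=T^{-1/2}$ and $T=\lceil C\log^2n\rceil$. By Theorem 2 with $\delta=1$, changing $4k$ transitions can move a value predicted by the categorical critic by a constant. On the same data, the predictions of the least squares critic move by $O(\log^2n/n)$.

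## 5 Conclusion, Limitations and Future Work

The stability of the categorical loss survives bootstrapping when the critic can represent the return distribution, with a constant exponential in the squared norm of the representation. Under misspecification, the sensitivity to the data can grow exponentially with training time, even on-policy and even when the values are representable.

**Limitations and Future Work.** Our results concern policy evaluation with fixed features and a fixed replay buffer. The upper bounds require $\lambda=O((mT)^{-1/2})$, and we do not know whether they extend to longer phases. We prove that the factor $H^2$ is optimal only for the term $B^2$, in undiscounted episodic problems. The lower bounds are worst-case constructions and do not show how often the instability occurs with deep networks.

## Appendix A. Proof of Proposition 1

Auxiliary symbols are local to each appendix. Products, quotients and square roots of vectors are entrywise. In this appendix, inner products, norms and divergences of families include the average over $s\sim\mu$. Write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|$ and $\|v\|_p=\|\sqrt p\,v\|$.

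**Data processing.** Draw $s_0\sim\mu$ and follow the empirical transitions, letting $\bot$ loop with reward $0$. Put $M_l=K_{r_0}\cdots K_{r_{l-1}}$, so that $(\mathcal T^lp)(s_0)=\mathbb E[M_lp(s_l)\mid s_0]$. Since $D$ is on-policy, the law of $s_l$ is at most $\mu$ on nonterminal states.

We use the following result [15]. If any two columns of a stochastic matrix are within total variation distance $\kappa$, then the matrix multiplies every $f$-divergence by at most $\kappa$. Together with joint convexity, it gives, for every $f$-divergence $\mathsf D$,

$$\mathsf D(\mathcal Tp\,\|\,\mathcal Tp')\le\mathsf D(p\|p'),\qquad \mathsf D(\mathcal T^Hp\,\|\,\mathcal T^Hp')\le\tfrac14\mathsf D(p\|p'). \tag{4}$$

To check the second inequality, note that it is trivial if $s_H=\bot$ always. Otherwise, each $K_r$ contracts the Wasserstein-1 distance by $\gamma$. The columns of $M_H$ are therefore within total variation distance $(k-1)\gamma^H\le1/4$.

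**Proof of (2).** Let $\|V\|=1$, $f=f_\theta$, $g=\mathcal Tf$ and $\rho=\sqrt{2R(\theta)}$. Define

$$v(s)=Vx(s)-\big(f(s)^\top Vx(s)\big)\mathbf 1,\qquad a=\|v\|_f .$$

The entries of $v$ are at most $\sqrt2$ in absolute value, and the derivative of $f$ in direction $V$ is $fv$.

Let $\mathcal P$ be the linear part of $\mathcal T$, which acts on families that vanish at $\bot$. Since $fv$ and $\mathcal P(fv)$ have zero sum at each state,

$$q:=\langle\nabla F(\theta)V,V\rangle=\langle v,\ fv-\mathcal P(fv)\rangle .$$

Set $w=\mathcal P(fv)/g$, with $0/0=0$. This is well defined because $|\mathcal P(fv)|\le\sqrt2g$. Applying (4) to the $\chi^2$-divergence between $f+fv/2$ and $f$ gives

$$\|w\|_g\le a,\qquad \big\|\mathcal P^H(fv)/\sqrt{\mathcal T^Hf}\big\|\le a/2. \tag{5}$$

Applying (4) to $\mathsf h^2$ and using the triangle inequality gives $\mathsf h(f,\mathcal T^lf)\le l\sqrt{R(\theta)}$. Hence

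$$\|v\|_{\mathcal T^lf}\le a+l\rho. \tag{6}$$

Let $u=\|v-w\|_g$. By (5) and (6),

$$q=a^2-\tfrac12\|v\|_g^2-\tfrac12\|w\|_g^2+\tfrac12u^2\ \ge\ \tfrac12u^2-a\rho-\tfrac12\rho^2. \tag{7}$$

It remains to bound $a$ in terms of $u$ and $\rho$. Decompose

$$\xi:=fv-\mathcal P(fv)=\sqrt f\,\xi_1+\sqrt g\,\xi_2,\qquad \xi_1=(\sqrt f-\sqrt g)v,\quad \xi_2=\xi_1+\sqrt g\,(v-w).$$

Then $\|\xi_1\|\le\rho$ and $\|\xi_2\|\le\rho+u$. For any family of distributions $p$ and any $\zeta$ with $\zeta(\bot)=0$, Cauchy–Schwarz gives

$$\langle v,\mathcal P^l(\sqrt p\,\zeta)\rangle=\mathbb E\sum_{i,i'}v_i(s_0)(M_l)_{ii'}\sqrt{p_{i'}(s_l)}\,\zeta_{i'}(s_l)\le\|v\|_{\mathcal T^lp}\,\|\zeta\| .$$

Here we used that the columns of $M_l$ sum to one and that the law of $s_l$ is at most $\mu$. Now pair the identity $fv=\sum_{l<H}\mathcal P^l\xi+\mathcal P^H(fv)$ with $v$. Using the last bound for $p=f$ and $p=g$, together with (5) and (6), we get

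$$a^2\le(a+H\rho)\big(H(2\rho+u)+a/2\big).$$

If $a>2H\rho$, the first factor is at most $3a/2$, and hence $a\le6H(2\rho+u)$. This bound also holds when $a\le2H\rho$. Substituting it in (7) yields

$$q\ge\tfrac12u^2-6H\rho u-(12H+\tfrac12)\rho^2\ge-31H^2\rho^2=-62H^2R(\theta).$$

**Proof of (3).** Because $f-g$ has zero sum at each state,

$$\langle F(\theta),\theta-\theta^*\rangle=\mathrm{KL}(f\|\nu)-\mathrm{KL}(g\|\nu)+\mathrm{KL}(g\|f)+\langle f-g,\log\nu-\log f_{\theta^*}\rangle .$$

Definition 2 and (4) give $\mathrm{KL}(g\|\nu)\le\mathrm{KL}(\mathcal Tf\|\mathcal T\nu)+\delta^2\le\mathrm{KL}(f\|\nu)+\delta^2$. Also $\mathrm{KL}(g\|f)\ge R$. At each state, $\|f-g\|_1\le2\|\sqrt f-\sqrt g\|$. The last term is therefore at least $-2\delta\sqrt R\ge-R/2-2\delta^2$. Adding these bounds proves (3). ∎

## Appendix B. Proof of Theorem 1

All constants here are absolute. Put $\varepsilon=j/n$. We have $\|F_i\|\le\sqrt2$. The first two derivatives of $F_i$ are also bounded, because those of the softmax are bounded from $\ell_\infty$ to $\ell_1$, and $K_r$ does not increase the $\ell_1$ norm.

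**The first and third bounds.** The quantity $\Delta_t=\max_{t'\le t}\mathbb E\|\theta_{t'}-\theta'_{t'}\|$ satisfies $\Delta_{t+1}\le(1+C\lambda)\Delta_t+C\lambda\varepsilon$, which gives the first bound. The runs coincide unless a changed index is drawn, which has probability at most $bT\varepsilon$. Their distance never exceeds $2\sqrt2\tau$, which gives the third bound.

**Expansion of one phase.** For $\alpha\in[0,1]$, run (1) with $F_i^\alpha=(1-\alpha)F_i+\alpha F_i'$, where $F_i'$ comes from $D'$. Let $\psi_t=\partial_\alpha\theta_t$. It suffices to bound $\mathbb E\|\psi_t\|$ uniformly in $\alpha$.

Let $\Lambda=\lambda m$, and note that $\Lambda^2\le\lambda^2mT\le1$. Condition on the values $(\theta,\psi)$ at the start of a phase. Let $\hat F$ and $\hat J$ be the averages of $F_i^\alpha(\theta,\theta)$ and of its total derivative in $\theta$, over the indices drawn in this phase. Let $\hat\varepsilon$ be the fraction of those indices at which the data sets differ. Then

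$$\mathbb E\hat F=F(\theta)+O(\varepsilon),\qquad \mathbb E\hat J=\nabla F(\theta)+O(\varepsilon),\qquad \mathbb E\hat\varepsilon=\varepsilon .$$

During the phase, the iterate is $\theta+O(\Lambda)$ and its derivative with respect to $\theta$ is $I+O(\Lambda)$. The values at the end of the phase are therefore

$$\theta^+=\theta-\Lambda\hat F+O(\Lambda^2),\qquad \psi^+=M\psi+O(\Lambda\hat\varepsilon),\qquad M=I-\Lambda\hat J+O(\Lambda^2). \tag{8}$$

Set $W=1+\|\theta-\theta^*\|^2$, and define $W^+$ likewise from $\theta^+$. Then $W^+\le5W$. Moreover, for any unit $V$,

$$W^+\le W-2\Lambda\langle\hat F,\theta-\theta^*\rangle+C\Lambda^2W,\qquad \|MV\|\le e^{-\Lambda\langle\hat JV,V\rangle+C\Lambda^2}.$$

**Weighted moments.** Let $\beta\ge\beta_*:=62H^2$ and $\iota\in\{0,1\}$. For a fixed unit $V$, define

$$X=-\iota\Lambda\langle\hat JV,V\rangle-2\beta\Lambda\langle\hat F,\theta-\theta^*\rangle .$$

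Proposition 1 gives $\mathbb EX\le6\beta\Lambda\delta^2+C\beta\Lambda\varepsilon W$. Also $|X|\le C\beta\Lambda\sqrt W$. By Hoeffding's lemma,

$$\mathbb E\big[\|MV\|^\iota e^{\beta W^+}\big]\le e^{\beta'W+6\beta\Lambda\delta^2}\quad\text{whenever}\quad\beta'\ge\beta+C\beta\Lambda\varepsilon+C\beta^2\Lambda^2. \tag{9}$$

Take $\beta_p=(2-p/N)\beta_*$ for $0\le p\le N$. By assumption, $N\Lambda\varepsilon\le c$ and $N\Lambda^2\le c/H^2$. For small $c$, the condition in (9) therefore holds for both $(\beta,\beta')=(\beta_{p+1},\beta_p)$ and $(5\beta_{p+1},5\beta_p)$.

Let $W_p$ be the value of $W$ after $p$ phases. Iterating (9) with the second pair and $\iota=0$ gives

$$\mathbb Ee^{5\beta_pW_p}\le\Gamma:=\exp\big(10\beta_*(1+B^2)+60\beta_*\delta^2\tau\big).$$

Now let $a_p=\mathbb E[\|\psi_{pm}\|e^{\beta_pW_p}]$, so that $a_0=0$. Apply (9) with the first pair and $\iota=1$ to the term $M\psi$ in (8). For the remaining term, use $W^+\le5W$. This gives

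$$a_{p+1}\le e^{12\beta_*\Lambda\delta^2}a_p+C\Lambda\varepsilon\Gamma .$$

Hence $\mathbb E\|\psi_{pm}\|\le a_p\le C\varepsilon\tau\,\Gamma e^{12\beta_*\delta^2\tau}$, which is the second bound. For a time inside a phase, the same estimates apply with a smaller $\Lambda$ in the last phase. ∎

## Appendix C. Proof of Theorem 2

Constants $c,C$ and the $O(\cdot)$ notation depend only on $k$ and $\gamma$. We choose further constants in this order: $\xi$ small, then $\rho$ small and $L$ large, then $\pi$ small, then $c_1$ small. Finally, $E'$ is assumed large. Set

$$A=c_1E',\qquad \alpha=\sqrt{A/\tau},\qquad \zeta=\frac1{2\sqrt A},\qquad q=\lfloor\pi\alpha^2n\rfloor,\qquad \beta=\frac{\gamma^{3/2}}3 .$$

Then $\alpha^2\le c_1$ and $q\ge\pi\alpha^2n/2\ge\pi A/2$. Write $\bar e=\mathbf 1/k$, $Z=\mathbf 1^\perp$ and $\ell(u)=\langle z,u\rangle$.

**Step 1: The data.** The five states have features

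$$x(s_\pm)=(\pm\tfrac13,\tfrac12,\zeta),\qquad x(s'_\pm)=(\pm\beta,0,0),\qquad x(s_\circ)=(0,\alpha,0).$$

A *block* of sign $\pm$ contains, for each $i=1,\dots,k$, the four transitions

$$(s_\pm,0,s'_\pm),\quad(s'_\pm,z_i,\bot),\quad(s_\pm,z_i,\bot),\quad(s_\pm,1-\gamma z_i,\bot).$$

For $0\le J\le q$, the data set $D_J$ has $q+J$ positive blocks, $q-J$ negative blocks, and $n_\circ=n-8kq\ge n/2$ terminal transitions from $s_\circ$.

To specify the rewards at $s_\circ$, let $v=(3,-4,-1,2,0,\dots,0)$ if $k\ge4$, and $v=e_1-\bar e$ otherwise. In both cases $v\in Z$, and its first entry is strictly the largest. Let $p_\circ=\bar e+\alpha Lv/k$, and cut its mass, in order, into $n_\circ$ equal pieces. Every entry of $p_\circ$ exceeds $1/n_\circ$, so each piece meets at most two adjacent atoms. Use the means of the pieces as the rewards. The corresponding targets then average to $p_\circ$.

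Every $D_J$ is on-policy with horizon $2$. Consecutive data sets can be listed so that they differ in $4k$ transitions. Their common return distribution is

$$\eta(s'_\pm)=\bar e,\qquad\eta(s_\circ)=p_\circ,\qquad \eta(s_\pm)=:p_1\ge\bar e/3 .$$

We have $\ell(p_1)=\frac13(\frac\gamma2+\frac12+1-\frac\gamma2)=\frac12$. For $k\ge4$, also $\ell(v)=0$, so all values equal $1/2$.

**Step 2: Realizability.** Define $h^\circ\in Z$ by $\sigma(\alpha h^\circ)=p_\circ$. Then $h^\circ=Lv+O(\alpha L^2)$. For small $c_1$, we have $\|h^\circ-Lv\|\le1$ and $\alpha\|h^\circ\|\le1/2$.

Take $\nu=\eta$. The parameter with columns $\big(0,\ h^\circ,\ (\log p_1-h^\circ/2)/\zeta\big)$ represents $\eta$ exactly and has squared norm at most $CL^2A$. The parameter $0$ has mean squared logarithmic error at most $C(\alpha^2L^2+q/n)\le CL^2A/\tau$.

At least one of $B^2$ and $\delta^2\tau$ is at least $E'/2$. For small $c_1$, one of these two parameters therefore shows that every $D_J$ is $(B,\delta)$-realizable.

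**Step 3: The predictions at $s_\pm$ become concentrated.** In Steps 3–5 we use full gradients. Write $\theta_t=(u_t,h_t,g_t)$; all three columns remain in $Z$. The blocks have total mass $O(\pi\alpha^2)$. Hence $\|\zeta g_t\|\le C\zeta^2\pi\alpha^2\tau\le1$, and

$$h_{t+1}=h_t-\lambda\alpha\frac{n_\circ}n\big(\sigma(\alpha h_t)-\sigma(\alpha h^\circ)\big)+O(\lambda\pi\alpha^2).$$

On the ball $\|h-h^\circ\|\le\|h^\circ\|$, the symmetric matrix $\nabla\sigma(\alpha h)$ has eigenvalues in $[c,1]$ on $Z$. Thus, within this ball,

$$\|h_{t+1}-h^\circ\|\le(1-c\lambda\alpha^2)\|h_t-h^\circ\|+C\pi\lambda\alpha^2 .$$

For small $\pi$ the ball is invariant, and $\|h_t-h^\circ\|\le2$ for $t\ge t_0:=\lceil C\log L/(\lambda\alpha^2)\rceil$. Since $\lambda\alpha^2T=A$ is large, $t_0\le T/2$.

The logits at $s_\pm$ are $o_t\pm u_t/3$, where $o_t=h_t/2+\zeta g_t$. For $t\ge t_0$ we have $o_t=Lv/2+O(1)$. Consequently, for $\|u\|\le1$,

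$$\|\sigma(o_t)-e_1\|+\|\nabla\sigma(o_t+u/3)\|\le Ce^{-cL}. \tag{10}$$

**Step 4: An unstable direction.** The first column evolves by

$$u_{t+1}=u_t+\frac{\lambda k}n\Big[(q+J)\,G_t(u_t,\bar u_t)-(q-J)\,G_t(-u_t,-\bar u_t)\Big], \tag{11}$$

where

$$G_t(u,\bar u)=p_1-\sigma(o_t+u/3)+\tfrac13K_0\big(\sigma(\beta\bar u)-\bar e\big)-\beta\big(\sigma(\beta u)-\bar e\big).$$

For $J=0$, this gives $u_t\equiv0$.

The matrix $K_0$ is triangular, with diagonal entries $(1-(1-\gamma)i)_+$ for $i=0,\dots,k-1$. On $Z$, it has the simple eigenvalue $\gamma$ with left eigenvector $\ell$, and its other eigenvalues lie in $[0,\gamma^2]$. Thus $M=\gamma^{-3/2}K_0|_Z$ has the eigenvalue $\gamma^{-1/2}>1$, and all its other eigenvalues lie in $[0,\gamma^{1/2}]$. Set $u^\circ=(M-I)^{-1}(p_1-e_1)$. Since $\ell(p_1-e_1)=1/2$, we have $\ell(u^\circ)>0$.

Let $u_\perp$ be the projection of $u$ onto $Z\cap\ker\ell$ along the unstable eigenvector. Choose $\kappa>0$ and a norm $|\cdot|$ on that subspace such that $\gamma^{-1/2}\ge1+\kappa$ and $|Mu_\perp|\le(1-\kappa)|u_\perp|$. Rescale the norm so that $|u^\circ_\perp|<\ell(u^\circ)$. Define

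$$\|u\|_*=|\ell(u)|+|u_\perp|,\qquad \Phi(u)=\ell(u)-|u_\perp| .$$

The function $\Phi$ is superadditive and positively homogeneous, with $|\Phi|\le\|\cdot\|_*$ and $\Phi(u^\circ)>0$. It also satisfies

$$\Phi(Mu)\ge\Phi(u)+\kappa\|u\|_*\qquad\text{if }\Phi(u)\ge0. \tag{12}$$

**Step 5: Exponential growth.** For $J\ge1$, put

$$\omega=\frac{2\lambda q\beta^2}n,\qquad\phi=\frac{kJ}{q\beta^2},\qquad y_t=u_t+\phi u^\circ .$$

Let $t_*$ be the first time at which $\|u_t\|_*>\rho$, or $T$ if there is no such time up to $T$. At all times, (11) implies

$$\|u_{t+1}-u_t\|_*\le C\omega\big(\|u_t\|_*+\|\bar u_t\|_*+\phi\big). \tag{13}$$

Since $\omega t_0\le C\pi\log L$, it follows that $\|u_t\|_*\le C\phi\pi\log L$ for $t\le t_0$. For small $\pi$, the following therefore hold for $t\le t_0$, with $C_0=2\|M\|_*+1\ge3$:

$$\Phi(y_t)\ge\tfrac12\phi\,\Phi(u^\circ),\qquad\|y_t\|_*\le C_0\|\bar y_t\|_* . \tag{14}$$

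We extend (14) to all $t\le t_*$ by induction. Let $t_0\le t<t_*$. Substitute (10) and $\sigma(\beta u)=\bar e+\beta u/k+O(\|u\|^2)$ into (11). This gives

$$y_{t+1}=(1-\omega)y_t+\omega(M\bar y_t+r_t),\qquad \|r_t\|_*\le C(e^{-cL}+\rho)\big(\|u_t\|_*+\|\bar u_t\|_*+\phi\big).$$

By the induction hypothesis, the last bracket is at most $C\|\bar y_t\|_*$. Our choices of $L$ and $\rho$ thus ensure $\|r_t\|_*\le\xi\|\bar y_t\|_*$, where $\xi\le\min\{1,\kappa/2\}$.

It follows that $\|y_{t+1}\|_*\le C_0\|\bar y_t\|_*$. This proves the second part of (14) within a phase, and that part is trivial at a target update. By (12),

$$\Phi(y_{t+1})\ge(1-\omega)\Phi(y_t)+\omega(1+\kappa/2)\Phi(\bar y_t),$$

which proves the first part.

The last inequality also shows that each complete phase between $t_0$ and $t_*$ multiplies $\Phi$ by at least

$$1+\tfrac\kappa2\big(1-(1-\omega)^m\big)\ge e^{c\min\{1,\omega m\}} .$$

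If $t_*=T$, there are at least $N/3$ such phases. Since $N\ge A$ and $\omega T\ge\beta^2\pi A$, we then have $\Phi(y_T)\ge c\phi e^{2c_2A}$, where $c_2=c\pi$ does not depend on $J$.

Now choose $J=\lceil qe^{-c_2A}\rceil$. Then $\phi\ge e^{-c_2A}$, and $\phi\le C(e^{-c_2A}+1/q)$ tends to zero as $A$ grows. If $\|u_t\|_*\le\rho$ for all $t\le T$, we obtain $ce^{c_2A}\le\Phi(y_T)\le\rho+C\phi$, which is false for large $A$. Together with (13), this shows that $\rho<\|u_{t_*}\|_*\le2\rho$.

Since $\Phi(y_{t_*})\ge0$, we also have $\ell(u_{t_*})\ge\frac12\|y_{t_*}\|_*-C\phi\ge\rho/4$. Let $i$ index the smallest entry of $u_{t_*}$, which is at most $-c\rho$. Taylor expansion and Jensen's inequality give, respectively,

$$Q_{\theta_{t_*}}(s'_+)\ge\tfrac12+c\rho,\qquad \mathcal L_{\theta_{t_*}}(s'_+,e_i)\ge\log k+c\rho. \tag{15}$$

On $D_0$, these two quantities equal $1/2$ and $\log k$.

**Step 6: Sampling and neighboring data sets.** On each data set, the average of $F_i(\theta,\bar\theta)$ is $C\alpha^2$-Lipschitz, and the average of $\|F_i\|^2$ is at most $C\alpha^2$. The accumulated sampling noise is therefore a martingale with second moment at most $C\lambda^2T\alpha^2/b=C\lambda A/b$.

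By Grönwall's inequality, the expected distance between the SGD iterate and the full-gradient iterate is at most

$$Ce^{CA}\sqrt{\lambda A/b}\le C\sqrt A\,e^{CA-E'/2}.$$

For small $c_1$ and large $E'$, this is negligible compared with $\rho$. Hence both gaps in (15) between $D_J$ and $D_0$ persist in expectation for SGD.

By the triangle inequality, each gap is at least $c\rho/J$ for some consecutive pair among $D_0,\dots,D_J$. Finally, $q\le nA/\tau$ gives

$$\frac1J\ge\frac12\min\Big\{1,\frac{\tau}{nA}e^{c_2A}\Big\}\ge\frac12\min\Big\{1,\frac\tau ne^{c_1c_2E'/2}\Big\}.\qquad∎$$

## Appendix D. Proof of Theorem 3

With two atoms, let $w=(u,h,g)$ be the second row of $\theta$ minus the first. The critic predicts $\varsigma(\langle w,x\rangle)$, where $\varsigma$ is the logistic function. Each step adds $2\lambda\,\mathbb E_D[(\text{target}-\text{prediction})\,x]$ to $w$.

**The data.** Let $L$ be a large absolute constant and $P=\lfloor(H-1)/4\rfloor\ge8L$. Put $\zeta=L/(PB)$. For $0\le i\le4P$, define

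$$\phi_i=1-\frac{|i-2P|}{2P},\qquad\psi_i=\Big(1-\frac{|i-3P|}P\Big)_+,\qquad x(s_{\pm,i})=\Big(\pm\frac{\psi_i}2,\ \frac14+\frac LP\phi_i,\ \zeta\phi_i\Big).$$

An episode of sign $\pm$ visits $s_{\pm,0},\dots,s_{\pm,4P}$ with zero rewards and then terminates with reward $\varsigma(1/4)$. The data contain $(1\pm\iota)\pi n$ episodes of sign $\pm$. All other transitions start at a state with features $(0,1,0)$ and terminate with reward $\varsigma(1)$.

The vector $w^*=(0,1,-B)$ represents the return distribution exactly. The corresponding parameter, with rows $\mp w^*/2$, has squared norm $(1+B^2)/2\le B^2$.

**The balanced run.** The full-gradient recursion is smooth in the real parameter $\iota$. At $\iota=0$, symmetry gives $u_t\equiv0$.

Fix $H$ and $B$, take $\lambda=\pi^2$, and let $\pi\to0$. Measure time by $S=4\lambda\pi t$, and let $T$ be the last step with $S\le S_*:=P/\zeta^2$. We have

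$$h_{t+1}=h_t+2\lambda\big(\varsigma(1)-\varsigma(h_t)\big)+O(\lambda\pi H).$$

Thus $h_t$ stays bounded and tends to $1$, uniformly for $S$ bounded away from zero.

The recursions for $a=L/P+\zeta g$ and $y=\partial_\iota u|_{\iota=0}$ are Euler schemes with vanishing step and smooth coefficients. By Grönwall's inequality, they converge on $[0,S_*]$ to the solution of

$$\dot a=\zeta^2\sum_{i<4P}\phi_i(f_{i+1}-f_i),\qquad \dot y=\Gamma_0+\Gamma_1y,\qquad a(0)=L/P,\quad y(0)=0 .$$

Here $f_i=\varsigma(\frac14+a\phi_i)$, $d_i=\varsigma'(\frac14+a\phi_i)$, and

$$\Gamma_0=\frac12\sum_{i<4P}\psi_i(f_{i+1}-f_i),\qquad\Gamma_1=\frac14\sum_{i<4P}\psi_i(d_{i+1}\psi_{i+1}-d_i\psi_i).$$

The derivatives of $h$ and $g$ in $\iota$ do not enter the equation for $y$, because their contributions from the two signs cancel.

Pairing each ascending step of $\phi$ with the corresponding descending step gives

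$$\dot a=-\frac{\zeta^2}{2P}\big(\varsigma(\tfrac14+a)-\varsigma(\tfrac14)\big).$$

Since $\varsigma'\le1/4$, it follows that $L/(2P)\le a\le L/P$ on $[0,S_*]$.

**Growth of the perturbation.** Summation by parts gives

$$\Gamma_1=\frac18\sum_{i<4P}(d_{i+1}-d_i)\psi_i^2-\frac18\sum_{i<4P}d_{i+1}(\psi_{i+1}-\psi_i)^2 .$$

On the support of $\psi$, we have $\phi_{i+1}-\phi_i=-1/(2P)$. On $[\frac14,\frac12]$, we have $\varsigma'\ge c$ and $\varsigma''\le-c$. Also $\sum\psi_i=P$, $\sum\psi_i^2\ge2P/3$ and $\sum(\psi_{i+1}-\psi_i)^2=2/P$. Therefore $\Gamma_0\le-ca$ and $\Gamma_1\ge ca-1/P$.

For large $L$, these bounds give $\Gamma_0\le-1/P$ and $\Gamma_1\ge1/P$. Hence $|y(S_*)|\ge e^{1/\zeta^2}-1$.

Fix a sufficiently small rational $\pi$. Then take $n$ large, with $\pi n$ an integer, and set $\iota=1/(\pi n)$. This replaces one negative episode by a positive one. The conditions of Theorem 1 hold, since $\lambda^2T\le\pi S_*$ and $n$ is large. Using $4\pi\tau\le S_*$, the perturbed run satisfies

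$$|u_T|\ge\frac{e^{1/\zeta^2}-1}{2\pi n}\ge\frac\tau n\cdot\frac{2\zeta^2}P\big(e^{1/\zeta^2}-1\big).$$

The logits at $s_{+,3P}$ and $s_{-,3P}$ agree in the balanced run and differ by $u_T$ in the perturbed run. One of them therefore changes by at least $|u_T|/2$. All these logits lie in $[0,1]$, so the value and the loss with target $e_1$ both change by at least $c|u_T|$.

Since $1/\zeta^2=P^2B^2/L^2$, this change is at least $(H\tau/n)\,e^{c'H^2B^2}$ for an absolute constant $c'>0$, once $H$ is large. ∎

## Appendix E. Proof of Proposition 2

Let $A=\mathbb E_D[x(s)(x(s)-\gamma x(s'))^\top]$. For on-policy data, $\mathbb E_D\langle v,x(s')\rangle^2\le\mathbb E_D\langle v,x(s)\rangle^2$. By Cauchy–Schwarz, $\langle Av,v\rangle\ge0$ for all $v$.

Interpolate between the two data sets as in Appendix B, with the same $\Lambda$, $\varepsilon$ and $\hat\varepsilon$. Each phase is now an affine map, and

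$$w^+=Mw+O(\Lambda),\qquad\psi^+=M\psi+O\big(\Lambda\hat\varepsilon(1+\|w\|)\big),\qquad M=I-\Lambda\hat A+O(\Lambda^2),$$

where $\|\hat A\|\le2$ and $\mathbb E\hat A=A+O(\varepsilon)$. For any $v$ determined before the phase,

$$\mathbb E\|Mv\|\le\big(\mathbb E\|Mv\|^2\big)^{1/2}\le(1+C\Lambda\varepsilon+C\Lambda^2)\|v\| .$$

Since $N\Lambda\varepsilon\le1$ and $N\Lambda^2\le1$, the product of these factors over all phases is bounded by an absolute constant. The first recursion gives $\mathbb E\|w_t\|\le C\tau$. The second then gives $\mathbb E\|\psi_t\|\le C\varepsilon\tau(1+\tau)$. Integrating over the interpolation parameter completes the proof. ∎
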